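# Distributed Sparse Linear Regression under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting schemes recover the support of a sparse regression vector with little communication, because each machine reports only a few indices. The fusion center uses these reports only through their sum. We ask how much communication is needed if the center may see nothing but sums over cohorts of $g$ machines, as in secure aggregation. For uncorrelated Gaussian designs we determine the exact exponent of the communication per machine. For general well-conditioned designs, our upper and lower bounds on the required signal-to-noise ratio differ by the variance inflation factor. Aggregation multiplies the communication by $g$ up to an explicit critical cohort size, and further aggregation is free. The upper bound is attained in one round, by sketching signed votes. The lower bound allows arbitrary encoders and any number of adaptive rounds on the same data. It follows from a new data processing inequality for sums.

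**Keywords:** secure aggregation, support recovery, debiased lasso, communication lower bounds.

## 1. Introduction

In federated applications, the server is often not allowed to inspect the message of any single device. The devices are grouped into cohorts, and a cryptographic protocol reveals only the sum of the messages in each cohort (Bonawitz et al., 2017, 2019). This restriction conflicts with compression. A short list of indices is cheap to send, but the encodings of two lists cannot simply be added.

This paper studies that conflict for the sparse linear model
$$y=X^\top\theta^*+w,\qquad X\sim N(0,\Sigma),\quad w\sim N(0,\sigma^2),\tag{1}$$
where $w$ is independent of $X$ and $\theta^*\in\mathbb R^d$ has a support $\mathcal S$ of size $K$. Each of $M=d^\beta$ machines holds $n$ independent samples. The nonzero coefficients have magnitude at least
$$\theta_{\min}=\sigma\sqrt{2r\ln d/n}.\tag{2}$$
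We call $r$ the signal-to-noise ratio (SNR). The range of interest is $r<1$, where one machine cannot find $\mathcal S$.

Fonseca and Nadler (2023) showed that $\mathcal S$ can nevertheless be recovered with communication sublinear in $d$. In their schemes each machine votes for the large coordinates of its debiased lasso estimate. Their center only counts votes, adds signs and averages coefficients, so it never needs to know which machine sent what. This suggests the following question: *how many bits must each machine send if the center sees only sums?*

For $\Sigma=I$ and cohorts of size $g$, we show that the answer is
$$b_*=d^{\,1-(\sqrt r+\sqrt\beta)^2}\cdot\min\{g,g_*\},\qquad g_*=\begin{cases}d^{\,2\sqrt{r\beta}-r},& r<\beta,\\ M,& r\ge\beta.\end{cases}\tag{3}$$
Precisely, among budgets of at least $K\ln^5d$ bits, recovery is possible if the budget exceeds $b_*$ by a power of $d$. It is impossible if the budget falls short of $b_*$ by a power of $d$. The first factor in (3) is the cost of the ordinary vote, and the second is the price of aggregation. When $r<\beta$, this price stops growing at a cohort size polynomially smaller than $M$.

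Our contributions are as follows. In Section 4 we present a one-round scheme that attains (3). In Section 5, Theorem 1 gives its guarantee and Theorem 2 gives the converse for all interactive protocols. Both theorems allow correlated designs. The converse rests on Theorem 3, a general bound on what adaptively chosen sums can reveal about many alternative hypotheses. Section 6 discusses limitations. All proofs are in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$, $\Omega=\Sigma^{-1}$, and $I(\cdot)$ for an indicator. Euclidean norms are denoted by $\|\cdot\|$. Entropy $H$ and divergence $\mathrm{KL}$ are in nats. The squared Hellinger distance is $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so total variation satisfies $\mathrm{TV}\le\sqrt2\,h$. Limits are taken as $d\to\infty$, and $c,C$ denote positive constants that may change between lines.

## 2. Review of previous works

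Lee et al. (2017) averaged debiased lasso estimates, which costs order $d$ bits per machine. Sublinear voting schemes were proposed by Barghi, Najafi and Motahari (2021). They were analyzed at low SNR by Amiraz, Krauthgamer and Nadler (2022) for normal means, and by Fonseca and Nadler (2023) for regression. The signed votes we use are taken from the latter paper, which studies them by simulation. In all these works the center reads individual messages.

Shamir (2014) and Braverman et al. (2016) proved communication lower bounds for locating a sparse signal. Our Theorem 3 is modeled on the distributed data processing inequality of Braverman et al., and like theirs it uses an inequality of Jayram (2009). Their result does not detect the cost of aggregation. If machines are the players, it ignores that messages are added. If cohorts are the players, it lets each cohort pool its data and solve the problem alone.

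Closest to our question are works on the communication cost of secure aggregation. Chen et al. (2022) treated private mean estimation, and Chen et al. (2023) treated histograms. Gascón et al. (2023) treated heavy hitters, in a cohort model in which each cohort is queried once. They found a cost linear in the cohort size, attained by decoding a sparse sketch for each cohort. One of our two decoders follows this idea.

The lower bounds in these three papers concern computing a prescribed function of worst-case inputs. They do not apply here, because our data are independent draws from (1), and a protocol need not compute a tally of votes at all. To our knowledge, neither the exponent (3) nor an inequality like Theorem 3 was known for aggregated messages.

## 3. Background on aggregation and sketching

Let $Z_m$ denote the data of machine $m$. The machines are partitioned into $M/g$ cohorts of size $g$.

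**Definition 1.** An *aggregation protocol* proceeds in steps. At each step, based on the sums seen so far, the center chooses a cohort $c$, a nontrivial finite abelian group $G$, and measurable $G$-valued maps $f_m$ for $m\in c$. It then learns
$$\sum_{m\in c}f_m(Z_m).$$
The step costs each member of the cohort $\log_2|G|$ bits. The protocol has *budget* $b$ if no machine ever pays more than $b$ bits in total. The sequence of sums is the *transcript*, from which the center computes its output $\hat{\mathcal S}$. All choices may also depend on randomness independent of the data.

The cost $\log_2|G|$ is the length of a masked message in secure aggregation. We do not charge for key exchange or for messages from the center. A cohort may be queried many times. For $g=1$ this is the usual interactive blackboard model.

Our scheme uses CountSketch (Charikar, Chen and Farach-Colton, 2002), with an odd number $D$ of rows and $B$ buckets per row. For $i\in[D]$ and $j\in[d]$, draw independent uniform buckets $k_i(j)\in[B]$ and signs $\epsilon_i(j)\in\{\pm1\}$. The sketch of $x\in\mathbb R^d$ and the decoding of a $D\times B$ array $A$ are
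$$\mathrm{Sk}(x)_{ik}=\sum_{j:\,k_i(j)=k}\epsilon_i(j)x_j,\qquad \mathrm{Dec}(A)_j=\operatorname*{median}_{i\in[D]}\ \epsilon_i(j)A_{i,k_i(j)}.$$
Since $\mathrm{Sk}$ is linear, the sum of the sketches is the sketch of the sum.

## 4. Distributed sparse regression with aggregated votes

We assume that $\Sigma$ and $\sigma$ are known. Each machine computes a debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2018), in a split-sample form that is conditionally Gaussian. Given a budget $b$, set
$$n_1=\lceil\sqrt{nK\ln d}\,\rceil,\quad n_2=n-n_1,\quad D=2\lceil\ln^2d\rceil+1,\quad q=2gd+1,\quad B=\Big\lfloor\frac{b}{D\log_2q}\Big\rfloor.$$

**Algorithm 1 (sketched signed votes).** The inputs are a threshold exponent $t>0$, a voting threshold $\omega>0$, a choice of decoder, and one sketch shared by all machines.

*At each machine $m$:*

1. On the first $n_1$ samples $(\mathbf X_1,Y_1)$, compute a minimizer $\tilde\theta$ of $\|Y_1-\mathbf X_1\theta\|^2/(2n_1)+\lambda\|\theta\|_1$, with $\lambda=4\sigma\sqrt{(\beta+2)\ln d/n_1}$.
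2. On the remaining samples $(\mathbf X_2,Y_2)$, compute
$$\hat\theta=\tilde\theta+\frac1{n_2}\Omega\mathbf X_2^\top(Y_2-\mathbf X_2\tilde\theta),\qquad \xi_j=\frac{\sqrt{n_2}\,\hat\theta_j}{\sigma\sqrt{\Omega_{jj}}}.$$
3. Form the votes $U^m_j=\operatorname{sign}(\xi_j)\,I(|\xi_j|>\tau)$, where $\tau=\sqrt{2t\ln d}$.
4. Contribute $\mathrm{Sk}(U^m)$ modulo $q$ to the sum of the cohort.

*At the fusion center:*

5. For each cohort $c$, read off $A_c=\mathrm{Sk}(\sum_{m\in c}U^m)$. Its entries lie in $[-gd,gd]$, so their residues determine them.
6. Compute $\hat x=\sum_c\mathrm{Dec}(A_c)$ (*separate decoder*) or $\hat x=\mathrm{Dec}(\sum_cA_c)$ (*pooled decoder*).
7. Return $\hat{\mathcal S}=\{j:|\hat x_j|>\omega\}$.

**Remark 4.1.** The two decoders call for different thresholds. Take $\Sigma=I$. The separate decoder uses $t$ just below $(\sqrt r+\sqrt\beta)^2$, the highest level at which a support index still receives votes. Each sketch must then hold all of the roughly $gd^{1-t}$ false votes of its cohort.

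The pooled decoder uses $t=4r$, which is lower when $r<\beta$. False votes are now too many to store, but their signs cancel. A support index receives about $Md^{-r}$ votes, against bucket noise of order $(Md^{1-4r}/B)^{1/2}$. This requires $B\gg d^{1-\beta-2r}$, whatever the value of $g$.

## 5. Theoretical results

We make the following assumptions. The quantities $C_{\min},C_{\max},\kappa,\beta,\eta$ and $r>0$ do not depend on $d$.

**Assumption 1.** $\Sigma$ has unit diagonal and eigenvalues in $[C_{\min},C_{\max}]\subset(0,\infty)$. Its variance inflation factors satisfy $\max_j\Omega_{jj}\le\kappa+o(1)$.

**Assumption 2.** $1\le K\le d/2$ and $n/(K\ln d)\to\infty$.

**Assumption 3.** $M=d^{\beta+o(1)}$ and $g=d^{\eta+o(1)}$, where $\beta>0$ and $0\le\eta\le\beta$.

Note that $1\le\Omega_{jj}\le1/C_{\min}$. Let $\Theta_r$ be the set of vectors with exactly $K$ nonzero entries, each of magnitude at least (2). Define
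$$a(r)=(\sqrt r+\sqrt\beta)^2-\min\big\{\eta,\ \beta-(\sqrt\beta-\sqrt r)_+^2\big\}.$$
Equivalently,
$$a(r)=\begin{cases}\max\{(\sqrt r+\sqrt\beta)^2-\eta,\ \beta+2r\},&r\le\beta,\\ (\sqrt r+\sqrt\beta)^2-\eta,&r\ge\beta.\end{cases}\tag{4}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $b=d^{1-\alpha+o(1)}$ with $0\le\alpha\le1$ and $b\ge K\ln^5d$. If $\alpha<a(r/\kappa)$, then for a suitable choice of $t$, $\omega$ and decoder, Algorithm 1 has budget $b$ and satisfies*
$$\inf_{\theta^*\in\Theta_r}\Pr(\hat{\mathcal S}=\mathcal S)\to1.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $b\le d^{1-\alpha+o(1)}$ with $\alpha>a(r)$. Then every sequence of aggregation protocols with budget $b$ satisfies*
$$\inf_{\theta^*\in\Theta_r}\Pr(\hat{\mathcal S}=\mathcal S)\to0.$$

For $\kappa=1$ the two theorems match and give (3). In particular, interaction does not improve the exponent. In general they determine the critical SNR within a factor $\kappa$. For the design $\Sigma_{ij}=0.1^{|i-j|}$ simulated by Fonseca and Nadler (2023), one may take $\kappa=1.021$.

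Theorem 2 follows from the next inequality, which is non-asymptotic and is not specific to regression.

**Theorem 3.** *Let $Q$ and $P_1,\dots,P_J$ be laws for the data of one machine, with densities $L_j=dP_j/dQ$. Suppose that for some $T,V>0$,*
$$\ln\mathbb E_Q\exp\Big(\sum_{j=1}^J\phi_j(L_j-1)\Big)\le V\|\phi\|^2\qquad\text{whenever }\|\phi\|_\infty\le1/T.\tag{5}$$
*Consider a deterministic aggregation protocol with cohort size $g$ and finite budget. Let $\Pi_0$ and $\Pi_j$ be the laws of its transcript when the machines' data are i.i.d. from $Q$ and from $P_j$, respectively. Then, for an absolute constant $C$,*
$$\sum_{j=1}^Jh^2(\Pi_0,\Pi_j)\le C\,(T+gV)\,H(\Pi_0).\tag{6}$$

Here $T$ plays the role of a bound on the likelihood ratios and $V$ that of their variance. The likelihood ratio of a whole cohort can be as large as $T^g$, yet one bit of a sum is worth only $T+gV$. The two terms correspond to the two decoders of Algorithm 1.

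The main difficulty in the proof is that conditioning on a sum makes the machines dependent. We follow the partial sums of a cohort, which form a Markov chain given the total. Because group addition is invertible, each partial sum is determined both by the earlier machines and by the later ones. The chain rule for divergence can therefore be applied in both directions.

### 5.1. Communication cost

As an example, let $\Sigma=I$, $K=d^{o(1)}$, $M=\sqrt d$ and $r=1/8$. Up to factors $d^{o(1)}$, the optimal number of bits per machine is as follows.

| Cohort size | Bits per machine |
|---|---|
| $g\le d^{1/8}$ | $1$ |
| $d^{1/8}\le g\le d^{3/8}$ | $g\,d^{-1/8}$ |
| $d^{3/8}\le g\le M$ | $d^{1/4}$ |

Aggregation can thus turn a polylogarithmic cost into a polynomial one. Still, $a(r)>\beta$ for all $r>0$, so recovery with $d^{1-\alpha}$ bits, for some $\alpha>\beta$, remains possible at every cohort size when $\beta<1$ and $K=d^{o(1)}$.

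### 5.2. Comparison to the sparse detection boundary

Let $g=M$, $\kappa=1$ and $\alpha>\beta$. Solving $a(r)=\alpha$ gives the critical SNR
$$r_*=\begin{cases}(\alpha-\beta)/2,&\alpha\le3\beta,\\ (\sqrt{\alpha+\beta}-\sqrt\beta)^2,&\alpha\ge3\beta.\end{cases}$$
This is the boundary of Ingster (1997) and Donoho and Jin (2004) for detecting $M$ shifted means among $Md^\alpha$ Gaussian observations. One bucket of the sketch faces that problem, since it pools $d^\alpha$ coordinates from $M$ machines. Theorem 2 shows that no other use of sums does better. Without aggregation, the critical SNR is $(\sqrt\alpha-\sqrt\beta)^2$, the expression that appears in the guarantees of Amiraz et al. (2022) and Fonseca and Nadler (2023).

## 6. Summary and Discussion

Hiding individual votes inside sums has a cost, which grows linearly with the cohort size and then saturates. Thresholding followed by a linear sketch is optimal in the exponent for uncorrelated designs, even among interactive protocols.

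Several questions remain. For correlated designs we have not closed the factor $\kappa$ between the two theorems. Our scheme uses the covariance $\Sigma$, which Fonseca and Nadler (2023) estimate. Theorem 1 needs $b\ge K\ln^5d$. For $g=M$ this loses only logarithmic factors, since the transcript must identify one of $\binom dK$ supports, but smaller cohorts may permit budgets below $K$. Finally, our cohorts are disjoint and fixed. Overlapping cohorts are covered by Theorem 3 with $g=M$, but a sharper bound may hold for them.

## Appendix A. Auxiliary Lemmas

The first three lemmas are known results.

**Lemma 1** (Chen, Dafnis and Paouris, 2015, Theorem 1). *Let $G_1,\dots,G_J$ be jointly Gaussian vectors. Suppose their joint covariance matrix is at most $p$ times its block diagonal part, in the semidefinite order. Then for nonnegative measurable $\varphi_j$,*
$$\mathbb E\prod_j\varphi_j(G_j)\le\prod_j\big(\mathbb E\,\varphi_j(G_j)^p\big)^{1/p}.$$

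**Lemma 2** (Jayram, 2009, Theorem 7; in this form, Lemma 2 in the arXiv version of Braverman et al., 2016). *Consider a blackboard protocol among $N$ players with independent inputs, each drawn from one of two laws. Let $\Pi^A$ be the law of the transcript when exactly the players in $A$ use the second law. Then, for an absolute constant $C$,*
$$h^2(\Pi^\emptyset,\Pi^{[N]})\le C\sum_{c=1}^Nh^2(\Pi^\emptyset,\Pi^{\{c\}}).$$

**Lemma 3** (Wainwright, 2019, Theorems 7.13(a) and 7.16). *Under Assumption 1, consider $n_1\ge CK\ln d$ samples from (1), with design $\mathbf X_1$ and noise vector $w_1$. Outside an event of probability at most $Ce^{-cn_1}$, the lasso satisfies $\|\tilde\theta-\theta^*\|\le C\sqrt K\lambda$ whenever $\lambda\ge2\|\mathbf X_1^\top w_1\|_\infty/n_1$. The constants depend only on $C_{\min}$.*

The remaining lemmas are proved in Appendix C. Lemma 4 is the standard guarantee for CountSketch.

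**Lemma 4.** *Fix $x\in\mathbb R^d$ and $\mathcal I\subseteq[d]$ with $|\mathcal I|\le B/10$. With probability at least $1-de^{-D/6}$,*
$$\|\mathrm{Dec}(\mathrm{Sk}(x))-x\|_\infty\le\sqrt{10/B}\,\|x_{\mathcal I^c}\|.$$

The next lemma describes the votes $U$ of one machine.

**Lemma 5.** *Suppose Assumptions 1–3 hold. Let $r_0=r/\kappa$, fix $t>r_0$, and put $\gamma=(\sqrt t-\sqrt{r_0})^2$. There is an event $\mathcal G$, depending on the machine's data and on $\theta^*$, with $\Pr(\mathcal G^c)=o(1/M)$. Conditionally on $\mathcal G$, and uniformly over $\theta^*\in\Theta_r$, the following hold for large $d$.*

*(a) For $j\in\mathcal S$, $\ |\mathbb EU_j|\ge\frac12\mathbb EU_j^2\ge d^{-\gamma+o(1)}$.*

*(b) For $j\notin\mathcal S$, $\ \mathbb EU_j^2\le d^{-t+o(1)}$. Moreover, $\sum_{j\notin\mathcal S}(\mathbb EU_j)^2\le d^{-2t+o(1)}$.*

*(c) The number $N=\sum_{j\notin\mathcal S}U_j^2$ of false votes satisfies $\ln\mathbb Ee^{C_{\min}N/2}\le d^{1-t+o(1)}$.*

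The last lemma is the core of the lower bound. It concerns one cohort and one value of a sum.

**Lemma 6.** *Assume (5). Let $E=\{f_1(Z_1)+\dots+f_g(Z_g)=F_*\}$, where the sum is in a finite abelian group and $Q^g(E)>0$. Let $\nu=Q^g(\,\cdot\mid E)$ and $\ell_j=\sum_{m=1}^g\mathbb E_\nu[L_j(Z_m)-1]$. Then*
$$\sum_{j=1}^J\Big(1+\frac{\ell_j}2-\sqrt{P_j^g(E)/Q^g(E)}\Big)\le14\,(T+20gV)\ln\frac1{Q^g(E)}.$$

## Appendix B. Proofs of Theoretical Results

### Proof of Theorem 1

The message is an element of $\mathbb Z_q^{D\times B}$, so the budget is respected. Also, $B=d^{1-\alpha+o(1)}$ and $B\ge cK\ln^2d$.

Put $r_0=r/\kappa$. By (4), at least one of the following cases holds.

- *Case I:* $\alpha+\eta<(\sqrt{r_0}+\sqrt\beta)^2$. Use the separate decoder, with $\max\{r_0,\alpha+\eta\}<t<(\sqrt{r_0}+\sqrt\beta)^2$.
- *Case II:* $r_0<\beta$ and $\alpha<\beta+2r_0$. Use the pooled decoder, with $t=4r_0$.

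In both cases $\gamma=(\sqrt t-\sqrt{r_0})^2<\min\{\beta,t\}$. Fix $0<\delta<\min\{\beta,t\}-\gamma$. In Case II, require also $2\delta<\beta+2r_0-\alpha$. Set $\omega=d^{\beta-\gamma-\delta}$, which is a positive power of $d$.

With probability $1-o(1)$, the event of Lemma 5 holds at every machine. We condition on this. The votes $U^1,\dots,U^M$ remain i.i.d. and independent of the sketch.

*The exact tally.* Let $x=\sum_mU^m$. For $j\in\mathcal S$, Lemma 5(a) gives $|\mathbb Ex_j|\ge4\omega$ and $\operatorname{Var}x_j\le2|\mathbb Ex_j|$. For $j\notin\mathcal S$, Lemma 5(b) bounds both $|\mathbb Ex_j|$ and $\operatorname{Var}x_j$ by $d^{\beta-t+o(1)}\le\omega/4$. By Bernstein's inequality, with probability at least $1-2de^{-c\omega}$,
$$\min_{j\in\mathcal S}|x_j|\ge2\omega,\qquad\max_{j\notin\mathcal S}|x_j|\le\omega/2.$$
It therefore suffices to show that $\|\hat x-x\|_\infty\le\omega/2$ with probability $1-o(1)$.

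*Case I.* Since $t>\alpha+\eta$, we have $gd^{1-t+o(1)}=o(B)$. By Lemma 5(c) and Markov's inequality, a given cohort casts more than $B/20$ false votes with probability at most
$$\exp\big(gd^{1-t+o(1)}-C_{\min}B/40\big)\le e^{-c\ln^2d}.$$
Thus, with probability $1-o(1)$, the tally of every cohort has at most $K+B/20\le B/10$ nonzero entries. Condition on such votes, and apply Lemma 4 to each cohort's tally with $\mathcal I$ equal to its support. With probability at least $1-Mde^{-D/6}=1-o(1)$, every tally is decoded exactly, and then $\hat x=x$.

*Case II.* Here $\gamma=r_0$. By Lemma 5(b),
$$\mathbb E\|x_{\mathcal S^c}\|^2\le Md^{1-4r_0+o(1)}+M^2d^{-8r_0+o(1)}.$$
Since $\alpha\le1$ and $\delta<3r_0$, it follows that
$$\frac{\mathbb E\|x_{\mathcal S^c}\|^2}{B\omega^2}\le d^{\alpha-\beta-2r_0+2\delta+o(1)}+d^{\alpha-1-6r_0+2\delta+o(1)}\to0.$$
By Markov's inequality, $\sqrt{10/B}\,\|x_{\mathcal S^c}\|\le\omega/2$ with probability $1-o(1)$. As $\sum_cA_c=\mathrm{Sk}(x)$, Lemma 4 with $\mathcal I=\mathcal S$ completes the proof. ∎

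### Proof of Theorem 2

We construct alternatives that satisfy (5) and apply Theorem 3. For $\beta'>\beta$, define
$$\psi=\begin{cases}\max\{r+2\sqrt{r\beta'},\ \eta+2r\},&r<\beta',\\ r+2\sqrt{r\beta'},&r\ge\beta'.\end{cases}$$
By (4), $\psi+\beta-\eta\to a(r)$ as $\beta'\downarrow\beta$. Fix $\beta'>\beta$ such that $\psi+\beta-\eta<\alpha$.

*The alternatives.* Let $J=d-K+1$. Let $\theta^0$ equal $\theta_{\min}$ on the last $K-1$ coordinates and zero elsewhere. For $j\in[J]$, put $\theta^j=\theta^0+\theta_{\min}e_j\in\Theta_r$.

Represent a machine's data as $(\mathbf X,R)$, where $R=Y-\mathbf X\theta^0$, and let $P_j^*$ be its law under $\theta^j$. Set $s^2=\sigma^2+\theta_{\min}^2$ and $\varrho=\theta_{\min}^2/s^2\le2r\ln d/n$. Let $Q$ be the law under which $\mathbf X$ has i.i.d. $N(0,\Sigma)$ rows and $R\sim N(0,s^2I_n)$ is independent of $\mathbf X$.

The vector $R$ has the same law under $P_j^*$ and $Q$. Under $P_j^*$, the $j$-th column of $\mathbf X$ satisfies
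$$\mathbf x_j\mid R\sim N\big(\theta_{\min}R/s^2,\ (1-\varrho)I_n\big).$$
The law of the other columns given $(\mathbf x_j,R)$ is the same under both measures. Hence $L_j^*=dP_j^*/dQ$ depends only on $(\mathbf x_j,R)$, and $\mathbb E_Q[L_j^*\mid R]=1$. For fixed $u>0$, a Gaussian integral gives
$$\mathbb E_Q[(L_j^*)^{1+u}\mid R]=\big[(1-\varrho)^u(1+u\varrho)\big]^{-n/2}\exp\Big(\frac{u(1+u)\varrho\|R\|^2}{2s^2(1+u\varrho)}\Big).$$
The first factor is $e^{O(n\varrho^2)}=d^{o(1)}$, because $n/\ln d\to\infty$. Let $\mathcal R$ be the event that $\|R\|^2\le ns^2(1+(\ln d/n)^{1/4})$. Its complement has probability at most $e^{-\sqrt{n\ln d}/8}$, which is smaller than any power of $d$. On $\mathcal R$,
$$\mathbb E_Q[(L_j^*)^{1+u}\mid R]\le d^{\,u(1+u)r+o(1)}.\tag{7}$$

*Truncation.* Let $T_0=d^{\,r+2\sqrt{r\beta'}}$ and $\mathcal A_j=\mathcal R\cap\{L_j^*\le T_0\}$. Define
$$L_j=L_j^*I(\mathcal A_j)+1-\mathbb E_Q[L_j^*I(\mathcal A_j)\mid R].$$
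Then $L_j\ge L_j^*I(\mathcal A_j)$, $\ \mathbb E_Q[L_j\mid R]=1$ and $|L_j-1|\le T_0$. Let $P_j$ have density $L_j$ with respect to $Q$. With $u=\sqrt{\beta'/r}$, inequality (7) yields
$$\mathrm{TV}(P_j,P_j^*)\le P_j^*(\mathcal A_j^c)\le Q(\mathcal R^c)+T_0^{-u}d^{\,u(1+u)r+o(1)}=d^{-\beta'+o(1)}.\tag{8}$$

Next we bound $\operatorname{Var}_Q(L_j\mid R)\le\mathbb E_Q[(L_j^*)^2I(\mathcal A_j)\mid R]$ by a deterministic $V_0$. If $r<\beta'$, we apply (7) with $u=1$ and take $V_0=d^{2r+o(1)}$. If $r\ge\beta'$, then $u=\sqrt{\beta'/r}\le1$, and we may take
$$V_0=T_0^{1-u}d^{\,u(1+u)r+o(1)}=T_0\,d^{-\beta'+o(1)}.$$
Since $\eta<\beta'$, in both cases $T_0+gV_0\le d^{\psi+o(1)}$.

*Verification of (5).* Under $Q$ and given $R$, the columns $\mathbf x_j$ are standard Gaussian vectors whose joint covariance is at most $C_{\max}I$. Let $\|\phi\|_\infty\le1/(C_{\max}T_0)$. Lemma 1 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
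$$\mathbb E_Q\big[e^{\sum_j\phi_j(L_j-1)}\mid R\big]\le\prod_j\mathbb E_Q\big[e^{C_{\max}\phi_j(L_j-1)}\mid R\big]^{1/C_{\max}}\le e^{C_{\max}V_0\|\phi\|^2}.$$
Thus (5) holds with $T=C_{\max}T_0$ and $V=C_{\max}V_0$.

*Conclusion.* Fix all the randomness of the protocol. It is then a tree in which a step over $G$ has $|G|$ children. Along every path, the product of the group orders is at most $2^{bM/g}$. By Kraft's inequality there are at most $2^{bM/g}$ leaves, so $H(\Pi_0)\le bM/g$. As $J\ge d/2$, Theorem 3 gives
$$\frac1J\sum_jh^2(\Pi_0,\Pi_j)\le d^{\,\psi+\beta-\eta-\alpha+o(1)}\to0.$$
The events $\{\hat{\mathcal S}=\operatorname{supp}\theta^j\}$ are disjoint, so their probabilities under $\Pi_0$ sum to at most one. Together with (8), this gives
$$\frac1J\sum_j\Pr_{\theta^j}(\hat{\mathcal S}=\operatorname{supp}\theta^j)\le\frac1J+\Big(\frac2J\sum_jh^2(\Pi_0,\Pi_j)\Big)^{1/2}+Md^{-\beta'+o(1)}\to0.$$
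The bound is uniform in the fixed randomness, so it also holds after averaging over it. ∎

### Proof of Theorem 3

Fix a transcript $\pi$ with $\Pi_0(\pi)>0$. It determines all the groups and maps used along it. Let $E_c^\pi$ be the event that the data of cohort $c$ produce the recorded sum at every step of $\pi$ addressed to $c$.

Taking the product of the groups used at these steps shows that $E_c^\pi$ is a single sum event, as in Lemma 6. If the cohort is never queried, the product group is trivial. The transcript equals $\pi$ exactly when all the events $E_c^\pi$ occur. Hence
$$\Pi_0(\pi)=\prod_cQ^g(E_c^\pi).\tag{9}$$

Let $\Pi_{j,c}$ be the law of the transcript when cohort $c$ has data from $P_j$ and all other cohorts have data from $Q$. The same factorization gives
$$\Pi_{j,c}(\pi)/\Pi_0(\pi)=P_j^g(E_c^\pi)/Q^g(E_c^\pi).$$
Since cohorts are independent, the quantity $\ell_j$ of Lemma 6 for the event $E_c^\pi$ equals
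$$\mathbb E_Q\Big[\sum_{m\in c}(L_j(Z_m)-1)\ \Big|\ \text{transcript}=\pi\Big].$$
Its average over $\pi\sim\Pi_0$ is zero. Averaging Lemma 6 over $\pi$ therefore yields
$$\sum_jh^2(\Pi_0,\Pi_{j,c})\le14(T+20gV)\,\mathbb E_{\pi\sim\Pi_0}\ln\frac1{Q^g(E_c^\pi)}.$$
By (9), the right-hand sides sum over $c$ to $14(T+20gV)H(\Pi_0)$.

Finally, an aggregation protocol is a blackboard protocol whose players are the cohorts. Lemma 2 gives $h^2(\Pi_0,\Pi_j)\le C\sum_ch^2(\Pi_0,\Pi_{j,c})$, and (6) follows. ∎

## Appendix C. Proofs of Auxiliary Lemmas

### Proof of Lemma 4

Fix a coordinate $j$ and a row. With probability at least $9/10$, no other element of $\mathcal I$ shares the bucket of $j$. The contribution of $\mathcal I^c\setminus\{j\}$ to that bucket has second moment at most $\|x_{\mathcal I^c}\|^2/B$. By Markov's inequality, the error of this row exceeds the stated bound with probability at most $1/5$.

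By Hoeffding's inequality, the median then fails with probability at most $e^{-2(3/10)^2D}\le e^{-D/6}$. A union bound over $j$ completes the proof. ∎

### Proof of Lemma 5

Let $\Delta=\theta^*-\tilde\theta$. With probability at least $1-de^{-n_1/8}$, every column of $\mathbf X_1$ has squared norm at most $2n_1$. Given such a design, $\|\mathbf X_1^\top w_1\|_\infty/n_1>\lambda/2$ has probability at most
$$2d\,e^{-n_1\lambda^2/(16\sigma^2)}=2d^{-\beta-1}.$$
Assumption 2 implies $n_1/(K\ln d)\to\infty$ and $n_2/n\to1$. By Lemma 3, with probability $1-o(1/M)$,
$$\|\Delta\|\le C\sigma\sqrt{K\ln d/n_1}=o(\sigma).\tag{10}$$

Let $R=Y_2-\mathbf X_2\tilde\theta$, $\ s^2=\sigma^2+\Delta^\top\Sigma\Delta$ and $\zeta=\|R\|^2/(n_2s^2)$. Given $\tilde\theta$, we have $n_2\zeta\sim\chi^2_{n_2}$. Hence, with probability $1-o(1/M)$,
$$|\zeta-1|\le4\sqrt{(\beta+2)\ln d/n_2}.\tag{11}$$
Let $\mathcal G$ be the event that (10) and (11) hold. It is determined by $(\tilde\theta,R)$. We prove the bounds conditionally on any value of $(\tilde\theta,R)$ in $\mathcal G$. The lemma then follows by averaging, with Jensen's inequality for the second part of (b).

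Given $(\tilde\theta,R)$, the rows of $\mathbf X_2$ are independent Gaussian vectors. Row $i$ has mean $\Sigma\Delta R_i/s^2$ and covariance $\Sigma-\Sigma\Delta\Delta^\top\Sigma/s^2$. Therefore
$$\hat\theta\sim N\Big(\theta^*+(\zeta-1)\Delta,\ \frac\zeta{n_2}\big(s^2\Omega-\Delta\Delta^\top\big)\Big).$$
Thus $\xi$ is Gaussian with mean $\mu+\mu'$, where $\mu_j=\sqrt{n_2}\,\theta_j^*/(\sigma\sqrt{\Omega_{jj}})$. By (10), (11) and $\Omega_{jj}\ge1$, we have $\|\mu'\|=o(\sqrt{\ln d})$.

The covariance of $\xi$ differs by $o(1)$ in operator norm from the correlation matrix of $\Omega$, whose eigenvalues are at most $1/C_{\min}$. So every $\xi_j$ has variance $1+o(1)$, and for large $d$ the covariance is at most $2/C_{\min}$ times its diagonal.

(a) By symmetry assume $\theta_j^*>0$. The mean of $\xi_j$ is at least $(1-o(1))\sqrt{2r_0\ln d}$, so $\Pr(\xi_j>\tau)\ge d^{-\gamma+o(1)}$. For $x\ge\tau$, the ratio of the densities of $\xi_j$ at $-x$ and at $x$ is $\exp(-2x\,\mathbb E\xi_j/\operatorname{Var}\xi_j)\le1/3$. Hence $\Pr(\xi_j<-\tau)\le\Pr(\xi_j>\tau)/3$, which gives $\mathbb EU_j\ge\mathbb EU_j^2/2$.

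(b) For $j\notin\mathcal S$, the mean of $\xi_j$ is $\mu_j'=o(\sqrt{\ln d})$, so $\Pr(|\xi_j|>\tau)\le d^{-t+o(1)}$. By symmetry, $|\mathbb EU_j|$ is the probability that $\xi_j-\mu_j'$ lies within $|\mu_j'|$ of $\tau$. This is at most $|\mu_j'|\,d^{-t+o(1)}$. Squaring and summing over $j$ proves the second bound.

(c) Apply Lemma 1 with $p=2/C_{\min}$ and $\varphi_j(\xi_j)=e^{U_j^2/p}$ for $j\notin\mathcal S$. Using (b),
$$\ln\mathbb Ee^{N/p}\le\frac{e-1}p\sum_{j\notin\mathcal S}\mathbb EU_j^2\le d^{1-t+o(1)}.\qquad∎$$

### Proof of Lemma 6

Expectations are under $\nu$ unless indicated otherwise. Put $\Gamma=T+20gV$ and $\mathcal D=\ln(1/Q^g(E))=\mathrm{KL}(\nu\,\|\,Q^g)$. Let $F_m=\sum_{i\le m}f_i(Z_i)$, so that $F_0=0$ and $F_g=F_*$ almost surely. Define
$$u_{mj}=\mathbb E[L_j(Z_m)-1\mid F_{m-1}],\qquad v_{mj}=\mathbb E[L_j(Z_m)-1\mid F_m].$$
These are finite, since each $F_m$ takes finitely many values and $\nu$ has a bounded density.

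*Step 1: two chain rules.* The partial sum $F_{m-1}$ is a function of $Z_1,\dots,Z_{m-1}$. Under $\nu$, the partial sum $F_m=F_*-\sum_{i>m}f_i(Z_i)$ is a function of $Z_{m+1},\dots,Z_g$. Apply the chain rule in increasing and in decreasing order of $m$. By convexity of KL,
$$\sum_m\mathbb E\,\mathrm{KL}(\nu_{Z_m\mid F_{m-1}}\|Q)\le\mathcal D,\qquad\sum_m\mathbb E\,\mathrm{KL}(\nu_{Z_m\mid F_m}\|Q)\le\mathcal D.\tag{12}$$

*Step 2: a clipped likelihood ratio.* Fix $j$ and omit it from the notation. Let
$$\Lambda_m=\mathbb E[L(Z_1)\cdots L(Z_m)\mid F_m],$$
so that $\Lambda_0=1$ and $\Lambda_g=P_j^g(E)/Q^g(E)$. Given $F_{m-1}$, the event $E$ constrains only $Z_m,\dots,Z_g$. These variables are therefore conditionally independent of $Z_1,\dots,Z_{m-1}$. Since $F_m$ is a function of $(F_{m-1},Z_m)$, it follows that
$$\Lambda_m=\mathbb E[\Lambda_{m-1}L(Z_m)\mid F_m].$$
Define $z_0=0$ and, recursively,
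$$y_m=\mathbb E[(1+z_{m-1})L(Z_m)\mid F_m]-1,\qquad z_m=\min\{y_m,1\}.$$
By induction, $z_m$ is a function of $F_m$, $\ |z_m|\le1$, and $1+z_m\le\Lambda_m$. In particular, $z_g$ is a constant. Put
$$W=\sum_{m=1}^g\big(\mathbb E|z_{m-1}u_m|+\mathbb E|z_mv_m|\big).$$
We claim that
$$z_g\ge\ell-2W,\qquad\mathbb Ez_m^2\le5W\quad\text{for all }m.\tag{13}$$

To prove this, let $\bar z_m=\mathbb E[z_{m-1}L(Z_m)\mid F_m]/(1+v_m)$, with $\bar z_m=0$ if $1+v_m=0$. This is a weighted average of $z_{m-1}$, so $|\bar z_m|\le1$. We have $y_m-\bar z_m=v_m(1+\bar z_m)$, and $z_m$ lies between $\bar z_m$ and $y_m$. Moreover, $y_m\ne z_m$ only if $z_m=1$. Consequently,
$$|z_m-\bar z_m|\le2|v_m|,\qquad0\le y_m-z_m\le2|z_mv_m|.\tag{14}$$

For the mean, note that $\mathbb Ey_m=\mathbb Ez_{m-1}+\mathbb E[z_{m-1}u_m]+\mathbb E[L(Z_m)-1]$. By (14),
$$\mathbb Ez_m\ge\mathbb Ez_{m-1}+\mathbb E[L(Z_m)-1]-\mathbb E|z_{m-1}u_m|-2\,\mathbb E|z_mv_m|.$$
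Summing over $m$ gives the first part of (13).

For the second moment, (14) gives
$$z_m^2\le\bar z_m^2+2z_m(z_m-\bar z_m)\le\bar z_m^2+4|z_mv_m|.$$
Let $p_m=\min\{1,1+v_m\}\in[0,1]$, so that $1-p_m\le|v_m|$. Then
$$z_m^2=p_mz_m^2+(1-p_m)z_m^2\le(1+v_m)\bar z_m^2+5|z_mv_m|.$$
By Cauchy–Schwarz, $(1+v_m)\bar z_m^2\le\mathbb E[z_{m-1}^2L(Z_m)\mid F_m]$. The expectation of the right-hand side is $\mathbb E[z_{m-1}^2(1+u_m)]$. Hence
$$\mathbb Ez_m^2\le\mathbb Ez_{m-1}^2+\mathbb E|z_{m-1}u_m|+5\,\mathbb E|z_mv_m|.$$
Summing proves the second part of (13).

For all $z\ge-1$ we have $\sqrt{1+z}\ge1+z/2-z^2/2$. Apply this to $z_g$, use (13), and restore the index $j$. This gives
$$1+\frac{\ell_j}2-\sqrt{P_j^g(E)/Q^g(E)}\le\frac72\,W_j.\tag{15}$$

*Step 3: summing over the alternatives.* Let $\mu$ have a bounded density with respect to $Q$, and let $z\in[-1,1]^J$. Take $\phi_j=|z_j|\operatorname{sign}(\mathbb E_\mu L_j-1)/\Gamma$, so that $\|\phi\|_\infty\le1/T$. Apply the variational inequality $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|Q)+\ln\mathbb E_Qe^\Phi$ to $\Phi=\sum_j\phi_j(L_j-1)$. By (5),
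$$\sum_j|z_j|\,|\mathbb E_\mu L_j-1|\le\Gamma\,\mathrm{KL}(\mu\|Q)+\frac V\Gamma\|z\|^2.$$

For each value of $F_{m-1}$, use this with $\mu=\nu_{Z_m\mid F_{m-1}}$ and $z=(z_{m-1,j})_j$. For each value of $F_m$, use it with $\mu=\nu_{Z_m\mid F_m}$ and $z=(z_{mj})_j$. Take expectations and sum over $m$. By (12) and (13),
$$\sum_jW_j\le2\Gamma\mathcal D+\frac{10gV}\Gamma\sum_jW_j\le2\Gamma\mathcal D+\frac12\sum_jW_j.$$
Thus $\sum_jW_j\le4\Gamma\mathcal D$. Summing (15) over $j$ proves the lemma. ∎
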